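# The Tight Individual Convergence Rate of Pegasos for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

*Abstract*—Pegasos, the stochastic subgradient method for support vector machines (SVMs), usually returns its last iterate. With regularization parameter $\lambda$, the known guarantee for that iterate after $T$ steps is $O(\log T/(\lambda T))$, while averaging and Nesterov's extrapolation attain $O(1/(\lambda T))$. The logarithm is necessary for specially designed convex functions. Whether it can occur for SVMs, which motivated Shamir's question about averaging, has remained open. We prove that it can. The worst-case individual rate of Pegasos is $\Theta(\log T/(\lambda T))$, and it is attained with high probability on a training set with $O(\log T)$ distinct examples. Any average of the last $m$ iterates still loses a factor $\log(T/m)$. Extrapolation therefore gives a strict improvement on the standard SVM problem. We also show that the logarithm saturates at the logarithm of a condition number, so Pegasos has individual rate $O(1/T)$ on every fixed finite training set. For kernel SVMs this fails: for every rate $o(\log T/T)$, a single distribution violates it.

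## I. INTRODUCTION

This article concerns the SVM problem

$$\min_{w}\;F(w)=\frac{\lambda}{2}\|w\|^2+\mathbb E\,(1-\langle w,z\rangle)_+ .\tag{1}$$

An *example* $z$ is a feature vector multiplied by its label. We assume $\|z\|\le1$ throughout and write $w^*$ for the minimizer. For a finite training set, the expectation is the average over that set.

The standard stochastic solver for (1) is Pegasos [2], which is stochastic gradient descent (SGD) with stepsize $1/(\lambda t)$. Suffix averaging [5] and weighted averaging [6] give SGD the optimal rate $O(1/(\lambda T))$. Naming SVMs as his example, Shamir [3] asked whether averaging is needed at all. Shamir and Zhang [4] then bounded the error of the last iterate by $O(\log T/(\lambda T))$.

Tao, Pan, Wu, and Tao [1] call convergence of the last iterate *individual convergence*, and they use Nesterov's extrapolation to remove the logarithm. In their SVM experiments, however, Pegasos converges about as fast as the extrapolated method. They record its individual optimality as an unsolved problem.

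For general convex functions, much is now known. Harvey et al. [7] showed that the logarithm is necessary for the standard stepsizes. Jain et al. [8] removed it with stepsizes that depend on $T$. Kornowski and Shamir [9] and de Feo [10] determined the best rates for stepsizes that do not depend on $T$, in the convex and strongly convex cases, respectively. The role of the dimension is studied in [11]–[13].

These lower bounds are free to design the objective and its subgradient oracle, and they need not carry over to learning problems. For example, with a constant stepsize, an unbounded extra factor occurs for general oracles in the plane [13]. Cesari and Colomboni [14] showed that it disappears in every fixed dimension for independent samples of a convex loss. An SVM is more restrictive still, since the subgradient of each loss is either zero or the negative of the sampled example. Together with the experiments, this left open the possibility that Pegasos is optimal.

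We settle the question with three results.

1) The worst-case individual rate of Pegasos is $\Theta(\log T/(\lambda T))$. The lower bound grows linearly with the dimension until it reaches this level. Averaging removes the logarithm only if it reaches back over a constant fraction of the run (Theorem 1).

2) The factor $\log T$ can be replaced by $\log\kappa$, where the condition number $\kappa$ is finite for every finite training set. This dependence on $\kappa$ is tight (Theorem 2).

3) In an infinite-dimensional feature space, no rate $o(\log T/T)$ holds, even with a constant that depends on the distribution (Theorem 3).

Section II recalls the algorithms and their known rates. Section III states the lower bound, and Section IV constructs the training set. Section V treats fixed training sets, and Section VI treats projections and kernels. All proofs are in the Appendix.

## II. PEGASOS AND NESTEROV'S EXTRAPOLATION

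Let $z_1,z_2,\dots$ be independent examples. Pegasos starts from $w_0=0$ and iterates

$$w_{t+1}=\frac{t}{t+1}\,w_t+\frac{z_{t+1}}{\lambda(t+1)}\,\mathbb 1\{\langle w_t,z_{t+1}\rangle<1\}.\tag{2}$$

Its optional projection step is considered in Section VI. We call $z$ *active at time $t$* if $\langle w_t,z\rangle<1$. As in the kernel form of the algorithm [2], put $v_t=\lambda t\,w_t$. Then

$$v_{t+1}=v_t+z_{t+1}\,\mathbb 1\{z_{t+1}\text{ is active at time }t\},\tag{3}$$

and for $t\ge1$ an example is active exactly when $\langle v_t,z\rangle<\lambda t$.

Let $\bar w_{T,m}$ be the mean of the last $m\le T/2$ iterates. The analysis of [4] gives

$$\mathbb E F(\bar w_{T,m})-F(w^*)=O\!\left(\frac{\log(T/m)}{\lambda T}\right).\tag{4}$$

For comparison, let $\theta_t=2/(t+2)$ and $\hat w_0=\zeta_0=0$, and consider

$$\begin{cases}
y_t=(1-\theta_t)\hat w_t+\theta_t\zeta_t\\
\zeta_{t+1}=(1-\theta_t)\zeta_t+(\theta_t/\lambda)\,z_{t+1}\mathbb 1\{\langle y_t,z_{t+1}\rangle<1\}\\
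\hat w_{t+1}=(1-\theta_t)\hat w_t+\theta_t\zeta_{t+1}.
\end{cases}\tag{5}$$

For $t\ge1$, the query point is Nesterov's extrapolation $y_t=\hat w_t+\theta_t(\theta_{t-1}^{-1}-1)(\hat w_t-\hat w_{t-1})$.

*Proposition 1:* Method (5) satisfies $\mathbb EF(\hat w_T)-F(w^*)\le 32/(\lambda(T+1))$.

This is a variant of the strongly convex guarantee in [1], written in the three-sequence form of [15]. We claim no novelty for (4) or Proposition 1. Both are proved in the Appendix so that all rates are compared under the same assumptions.

## III. INDIVIDUAL CONVERGENCE IN THE WORST CASE

*Theorem 1:* There are absolute constants $c,\lambda_0>0$ with the following property. Let $\varepsilon\in(0,1)$, let $T\ge T_0(\varepsilon)$, and let

$$T^{-1+\varepsilon}\le\lambda\le\lambda_0,\qquad d\ge5,\qquad 1\le m\le cT.$$

There is a training set in the unit ball of $\mathbb R^d$, with $O(\min\{d,\log T\})$ distinct examples, on which the following holds with probability at least $1-1/T$. Every convex combination $\bar w$ of $w_{T-m+1},\dots,w_T$ satisfies

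$$F(\bar w)-F(w^*)\ \ge\ \frac{c\,\min\{d,\ \varepsilon\log T,\ \log(T/m)\}}{\lambda T}.$$

Combining this with (4) gives the rate.

*Corollary 1:* For these $T,\lambda,m$ and unrestricted dimension, the worst-case expected error of $\bar w_{T,m}$ is $\Theta(\log(T/m)/(\lambda T))$, with constants depending only on $\varepsilon$. In particular, the individual rate of Pegasos is $\Theta(\log T/(\lambda T))$, and (5) improves on it by a factor of order $\log T$.

The following remarks relate this to earlier lower bounds.

1) The closest result is that of Harvey et al. [7]. Their objective is a maximum of about $T$ linear functions plus a quadratic, and each subgradient has a component of constant size in a new direction. For (1), the second moment of the step in (3) is always dominated by the fixed matrix $\mathbb E zz^\top$, whose trace is at most one. Only boundedly many orthogonal directions can therefore receive steps of constant mean square.

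2) We share with [7] and [13] the plan of gaining a fixed amount of error on each of many successive time scales or stages. The new ingredient is a way to obtain all these gains from one pair of examples, under independent sampling from a fixed distribution.

3) For general strongly convex functions in dimension $d$, Liu and Lu [11] proved a lower bound $\Omega(\log d/T)$. Theorem 1 gives $\Omega(\min\{d,\log T\}/T)$ within the class of SVMs.

4) The range of $\lambda$ includes every small fixed value and the choice $\lambda=1/\sqrt T$. Some upper limit is necessary. For $\lambda>1$, every example is always active, $w_T$ is a sample mean, and its expected error is $O(1/(\lambda T))$.

## IV. THE HARD TRAINING SET

The construction has a weight $\omega\in(0,1]$, which equals $1$ except in the proof of Theorem 3. We make no attempt to optimize constants. Set

$$\lambda_0=10^{-15},\qquad \delta=\frac1{100},\qquad \mu=\frac{\omega}{40000},\qquad S=\frac{1000}{\mu},\qquad K=\frac{10^{20}}{\omega},$$

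$$\rho=\lfloor T^{\varepsilon/20}\rfloor,\qquad p=\rho^{-3},\qquad \Gamma=\rho^4,\qquad W=\frac{T}{\rho^2},\qquad \nu=\frac{4}{3pW}.$$

Take an integer $J\ge2$ with $K^J\le\rho$. For $1\le j\le J$, let

$$M_j=TK^{-j},\qquad \tau_j=\lceil SM_j\rceil,\qquad t_J=T,\qquad t_{j-1}=t_j-\tau_j .$$

*Stage $j$* consists of the times $t_{j-1}\le t<t_j$. Put $\beta=t_0/T$, so that $1-\beta\le2S/K\le10^{-12}$.

Let $\sigma=(1,-1,1,\dots)\in\mathbb R^J$ and $h(q)=\langle\sigma,q\rangle$, and let $\mathbf 1$ be the all-ones vector. Define the polytope

$$Q=\{q\in\mathbb R^J:\ 0\le q_i\le2,\quad q_i\le2q_{i-1}\ (i\ge2),\quad 0\le h(q)\le1\}.$$

Write each of its $3J+1$ inequalities as $\langle a,q\rangle+b\ge0$, with $b\in\{0,1,2\}$. Since $0\in Q$, the sets $Q_t=(t/T)Q$ increase with $t$.

Take orthonormal vectors $e_X,e_Y,e_U,e_1,\dots,e_J$. Every example has the form

$$z=4\sqrt\lambda\,A\,e_X+\sqrt{2\lambda}\,B\,e_Y+\frac C2\,e_U+\sum_{j=1}^J\frac{n_j}{\sqrt{M_j}}\,e_j,$$

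with the coefficients in Table I.

**TABLE I. Examples and their probabilities**

| Example | $A$ | $B$ | $C$ | $n$ | Probability of each |
|---|---|---|---|---|---|
| $X$-anchor | $1$ | $0$ | $0$ | $0$ | $1/8$ |
| $Y$-anchor | $0$ | $1$ | $0$ | $0$ | $2/3$ |
| Two motors | $1+\frac1{16\lambda T}$ | $0$ | $\pm1$ | $\sigma/100$ | $\omega/100$ |
| Load | $0$ | $0$ | $0$ | $-\frac{6\mu}{\omega}(\mathbf 1+2\sigma)$ | $\omega/6$ |
| Wall $(a,b)$ | $1+\frac{\Gamma b}{\lambda T}$ | $0$ | $0$ | $\Gamma a$ | $p$ |
| Clock $(s,\pm)$ | $1/s$ | $1$ | $\pm\nu$ | $0$ | $p$ |
| Zero | $0$ | $0$ | $0$ | $0$ | the remainder |

There is one wall for each inequality of $Q$. For each stage $j$ there are two clocks, $(t_{j-1},-)$ and $(t_{j-1}+W,+)$. For large $T$, all examples have norm at most one, and the zero example has probability at least $1/50$. When $\omega=1$, this is the uniform distribution on a training set of $600\rho^3$ examples, counted with repetition.

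We follow (3) in the coordinates

$$X_t=\frac{4\langle v_t,e_X\rangle}{\sqrt\lambda}-t,\quad Y_t=\frac{\sqrt2\langle v_t,e_Y\rangle}{\sqrt\lambda}-t,\quad U_t=2\langle v_t,e_U\rangle,\quad q_{t,j}=\frac{\langle v_t,e_j\rangle}{\sqrt{M_j}}.$$

Every step subtracts $1$ from $X$ and from $Y$. If the sampled example is active, it also adds $16A$ to $X$, $2B$ to $Y$, $C$ to $U$, and $n_j/M_j$ to $q_j$. In particular, $Y_t$ is an integer. For $t\ge1$, an example is active exactly when

$$\lambda A(X_t+t)+\lambda B(Y_t+t)+CU_t/4+\langle n,q_t\rangle<\lambda t.\tag{6}$$

For the two motors, this condition reads

$$G_t\pm U_t<0,\qquad G_t=4\lambda AX_t+\frac{t}{4T}+\frac{h(q_t)}{25}.\tag{7}$$

The mechanism is as follows. The anchors keep $X$ and $Y$ near zero, and the walls keep $q_t$ near $Q_t$. During the stages $G_t$ is usually about $1/4$, and the motors move $U$ toward $[-G_t,G_t]$ in unit steps. If $U$ is near an integer, it enters this interval and the motors stop. If $U$ is near a half-integer, it keeps jumping over the interval, and each jump pushes $q$. The clocks shift the fractional part of $U$ by $1/2$ at the start of each stage. Thus the motors run in odd stages and rest in even stages.

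In stage $j$, the motors and the load together push $q_i$ with mean force $\mu$ if $i$ has the parity of $j$, and $-3\mu$ otherwise. Coordinates $i<j$ hardly move, because $M_i$ is much larger than $\tau_j$. Coordinate $j$ rises to about $1$. Coordinate $j+1$ is pushed down, and the inequalities $q_i\le2q_{i-1}$ hold the later coordinates down with it. Each raised coordinate adds about $\mu/(\lambda T)$ to the error. The motors see only the alternating sum $h(q)$, which stays bounded, so they can be reused in every stage.

## V. INDIVIDUAL CONVERGENCE ON A FIXED TRAINING SET

The training set above depends on $T$. To describe a fixed problem, define

$$\psi(x)=F(w^*+x)-F(w^*)-\frac\lambda2\|x\|^2,\qquad \mathcal Z=\{x:\psi(x)=0\}.$$

The function $\psi$ is convex and nonnegative, and $0\in\mathcal Z$. Let $\kappa\in[1,\infty]$ be the least constant such that

$$\operatorname{dist}(x,\mathcal Z)\le\kappa\,\psi(x)\quad\text{for all }x.$$

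Hoffman's theorem [16] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. For a finite training set, $\psi$ is a maximum of finitely many affine functions, so $\kappa<\infty$.

*Theorem 2:* For every distribution, every $\lambda>0$, and every $T\ge1$,

$$\mathbb EF(w_T)-F(w^*)=O\!\left(\frac{1+\log\min\{T,\kappa\}}{\lambda T}\right),$$

with an absolute constant. In particular, the individual rate is $O(1/T)$ on every fixed finite training set. No bound $g(\kappa)/(\lambda T)$ with $g$ nondecreasing and $g(\kappa)=o(\log\kappa)$ holds for all training sets.

No smoothness or nondegeneracy is assumed. The theorem is consistent with the experiments in [1], which use fixed training sets. It does not follow from [14], which concerns constant stepsizes.

## VI. EXTENSION TO PROJECTIONS AND KERNELS

Pegasos may project each iterate onto the ball of radius $1/\sqrt\lambda$. This does not remove the logarithm.

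*Corollary 2:* For every fixed $\lambda\le\lambda_0$, there is $c_\lambda>0$ such that the worst-case expected individual error of projected Pegasos is at least $c\_\lambda\log T/T$ for all large $T$.

For a kernel SVM, the examples lie in a Hilbert space, and their distribution may have infinite support. A single problem can then be hard at infinitely many horizons.

*Theorem 3:* Let $0<\lambda\le\lambda_0$, and let $\chi$ be a positive function with $\chi(T)=o(\log T)$. There is a distribution on the unit ball of $\ell_2$ for which (2) satisfies

$$\limsup_{T\to\infty}\ \frac{T}{\chi(T)}\,\big(\mathbb EF(w_T)-F(w^*)\big)=\infty .$$

## VII. CONCLUSION

The last iterate of Pegasos loses a factor of order $\log T$ in the worst case. The advantage of extrapolation and long averaging is therefore real for the hinge loss under independent sampling. On a fixed finite training set, the loss is limited to the logarithm of a condition number.

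Our constants are very conservative, so the lower bounds describe rates and do not predict errors at practical horizons. The construction also uses the lattice structure of (3), which comes from the stepsize $1/(\lambda t)$. We have not proved the corresponding SVM lower bound for other schedules, or an upper bound that is linear in the dimension.

## APPENDIX

### A. Proof of the Lower Bound

In this part, $\varepsilon$ and $\omega$ are fixed and $T$ is large. The notation $\tilde O$ hides powers of $\log T$. All estimates are uniform in $\lambda$ and $J$. Since $J\le\log T$, $\rho^{20}\le\lambda T\le T$, and $M_J\ge T/\rho$, we have

$$\Gamma\sqrt T\le pT,\qquad \sqrt T\le p^2T,\qquad \Gamma^2/M_J\le p,\qquad W+\tilde O(pT)=o(M_J).\tag{8}$$

Write $\mathbb E_t$ for expectation given $z_1,\dots,z_t$. The *drift* of a process is the conditional mean of its next increment. Suppose that $\xi_l$ is determined at time $l+1$ and $|\xi_l|\le L$. By the Azuma–Hoeffding inequality,

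$$\Big|\sum_{l=s}^{t-1}(\xi_l-\mathbb E_l\xi_l)\Big|\le L\sqrt{t-s}\,\log T\qquad\text{for all }0\le s<t\le T,\tag{9}$$

except with probability $2T^2e^{-(\log T)^2/8}$. When $|\xi_l|\le L$ requires a condition on the past, we apply (9) to $\xi_l$ times the indicator of that condition.

We use (9) for fewer than $T^2$ sequences. Lemmas 1–5 hold on the event that all these inequalities hold, which has probability at least $1-1/T$.

*Lemma 1:* Call a time $t$ *bad* if $|X_t|>1/(100\lambda)$, and *good* otherwise.

1) For $t\le T$, we have $|X_t|+|Y_t|=O(\log^2T)$.

2) Stage $j$ has at most $4\cdot10^4\lambda\tau_j+\tilde O(\sqrt T)$ bad times.

3) For $t_0\le s\le t\le T$, the number of $l\in[s,t)$ with $Y_l=-1$ is $\frac38(t-s)+\tilde O(pT)$.

*Proof:* The distribution satisfies

$$0\le A\le\tfrac54,\qquad B\in\{0,1\},\qquad \mathbb E\big[(A+B)\,\mathbb 1\{z\text{ is not an anchor}\}\big]\le\tfrac1{32}.\tag{10}$$

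Hence the increments of $X$ and $Y$ are at most $20$ in absolute value.

For $t\ge1$, the $X$-anchor is active exactly when $X_t<0$. The drift of $X$ is therefore at least $1$ when $X_t<0$, and at most $-1/2$ otherwise. Likewise, the drift of $Y$ is at least $1/3$ when $Y_t<0$, and at most $-1/2$ otherwise. By (9), $k$ steps after either process enters an open half-line, and while it stays there, its absolute value is at most $20-k/3+20\sqrt k\log T$. This proves 1).

The drift of $X_t^2$ is at most $400-|X_t|$, and its increments are $\tilde O(1)$. By (9), the sum of $|X_t|$ over stage $j$ is at most $400\tau_j+\tilde O(\sqrt T)$. This proves 2).

For 3), let $f(Y)=\frac32(Y+1)_+-\frac98Y$. If no clock is active, the drift of $f(Y_t)$ is $5/8$ at $Y_t=-1$ and $-3/8$ at every other integer. The clocks have total probability $\tilde O(p)$. In general, the drift is therefore $\mathbb 1\{Y_t=-1\}-\frac38+\tilde O(p)$. Summing and using 1), (8), and (9) proves 3). ∎

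Write $\|x\|_M^2=\sum_jM_jx_j^2$. Let $k_t\in\{0,1,2\}$ be the number of active motors. Let $V_t\ge0$ be the largest violation at $q_t$ of an inequality $\langle a,q\rangle+bt/T\ge0$ of $Q_t$.

*Lemma 2:* Let $1\le t<T$, and let $r\in Q_t$ be determined at time $t$, with $\|q_t-r\|_\infty\le3$. Then $\|q_{t+1}-r\|_M^2-\|q_t-r\|_M^2$ is $\tilde O(\Gamma)$, and its conditional mean is at most

$$2\mu\big\langle(4k_t-2)\sigma-\mathbf 1,\ q_t-r\big\rangle-2\rho V_t+\tilde O(p).\tag{11}$$

Moreover, for all $t\le T$, the $\ell_1$ distance from $q_t$ to $Q_t$ is $o(1)$.

*Proof:* An active example changes the squared distance by $2\langle n,q_t-r\rangle+\sum_jn_j^2/M_j$. The first term is $\tilde O(\Gamma)$, and the second is $\tilde O(p)$ by (8).

Since $\|q_t\|_1=\tilde O(t\Gamma/M_J)=o(\lambda t)$, the load is always active. The load and the motors give the first term of (11).

For a wall, put $\ell=\langle a,q_t\rangle+bt/T$. Since $r\in Q_t$, we have $\langle a,q_t-r\rangle\le\ell$. By (6), the wall is active exactly when $\Gamma\ell<-\lambda AX_t$. In both cases,

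$$\mathbb 1\{\text{active}\}\,\Gamma\ell\le\Gamma\min\{\ell,0\}+|X_t|.$$

Summing over the walls and using $p\Gamma=\rho$ proves (11).

For the last assertion, note that $q^\circ=(1,\dots,1,\frac12)$ satisfies every inequality of $Q$ with slack at least $1/2$. Hence

$$\hat q=\frac{q_t+2V_tq^\circ}{t/T+2V_t}\in Q,\qquad \Big\|q_t-\frac tT\hat q\Big\|_\infty=2V_t\|\hat q-q^\circ\|_\infty\le4V_t.$$

Let $r$ be the point of $Q_t$ nearest to $q_t$ in $\|\cdot\|_M$, and put $D_t=\|q_t-r\|_M^2$. Then $D_t\le16TV_t^2$. By Cauchy–Schwarz,

$$\|q_t-r\|_1\le\sqrt{2D_t/M_J}\le\sqrt{32\rho}\,V_t .$$

The first term of (11) is at most $14\mu\|q_t-r\|_1$, so the second term absorbs it. Also $D_{t+1}\le\|q_{t+1}-r\|_M^2$, because $Q_t\subseteq Q_{t+1}$.

As long as $D_t\le M_J$, the condition on $\|q_t-r\|_\infty$ holds. Since $D_1=\tilde O(p)$, (9) gives

$$D_t\le\tilde O(pT)+\tilde O(\Gamma\sqrt T)=o(M_J)$$

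up to and including the first time that $D_t$ exceeds $M_J$. Thus no such time exists, and $\|q_t-r\|_1=o(1)$ throughout. ∎

Call a time in stage $j$ *regular* if $k_t=1$ for odd $j$, or $k_t=0$ for even $j$. Equivalently, $4k_t-2=2\sigma_j$.

*Lemma 3:* Stage $j$ has at most $1.2\cdot10^5\lambda\tau_j+o(M_J)$ irregular times.

*Proof:* Lemmas 1 and 2 give $|G_t|=\tilde O(1)$. By (7), if $|U_t|>|G_t|$, only the motor directed toward zero can be active. A clock changes $U$ by at most $\nu$. Induction gives

$$|U_t|\le\max_{l\le T}|G_l|+1+\nu t=O(\rho^5).$$

By (6), a clock with parameter $s$ is active exactly when $Y_t+(t+\gamma_t)/s<0$, where

$$|\gamma_t|\le|X_t|+\frac{s\nu|U_t|}{4\lambda}=O(\rho^{10}/\lambda)\le pT.$$

Recall that $Y_t$ is an integer and $\beta T\le s\le T$. For $pT<t<s-pT$, the clock is therefore active exactly when $Y_t\le-1$. For $s+pT<t\le T$, it is active exactly when $Y_t\le-2$.

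Let $N_t$ count the times $l<t$ with $Y_l\le-1$. By Lemma 1, (8), and (9), the number of updates made by this clock up to time $t$ is

$$p\Big(N_t-\tfrac38(t-s)_++\tilde O(pT)\Big).$$

Let $\phi_t$ be the total contribution of the clocks to $U_t$, so that $U_t-\phi_t$ is an integer. The terms $N_t$ cancel in pairs, and $\nu p^2T=O(1/\rho)$. Hence

$$\phi_t=\frac1{2W}\sum_{i=1}^J\big[(t-t_{i-1})_+-(t-t_{i-1}-W)_+\big]+o(1).$$

Discard the first $\lceil W\rceil$ times of stage $j$. At all remaining times, $|\phi_t-j/2|\le0.05$. At the good times among them, (7) and Lemma 2 give $0.1\le G_t\le0.4$.

If $j$ is odd, then $|U_t|\ge0.45$. Exactly one motor is active at each remaining good time, so these times are regular.

If $j$ is even, let $L_t=U_t-\phi_t+j/2$. This integer is within $0.05$ of $U_t$ and is changed only by the motors. At a good time, no motor is active if $L_t=0$. If $L_t\ne0$, only the motor that decreases $|L_t|$ is active. The drift of $|L_t|$ is thus $0$ at good regular times, $-\omega/100$ at good irregular times, and at most $2\omega/100$ at bad times. Since $|L_t|=O(\rho^5)$, (9) bounds the number of good irregular times by twice the number of bad times plus $\tilde O(\sqrt T)$.

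In both cases, Lemma 1 and (8) give the stated bound. ∎

Let $H_j=\beta$ for odd $j$ and $H_j=0$ for even $j$, including $j=0$. Put $h_j(q)=\sum_{i\le j}\sigma_iq_i$. For a time $s$ in stage $j$, define

$$r^s=\big(q_{s,1},\dots,q_{s,j-1},\ \sigma_j(H_j-h_{j-1}(q_s)),\ 0,\dots,0\big).$$

Then $h(r^s)=H_j$. The superscripts $<j$ and $\ge j$ denote restriction to those coordinates.

*Lemma 4:* Suppose that the first $j$ entries of $r^s$ lie in $[0.9,1.1]$. Put $\Delta_t=q_t-r^s$. Then, for $s\le t\le t_j$,

$$\|\Delta_t\|_M^2+\frac{2\mu}3\sum_{l=s}^{t-1}\|\Delta_l^{\ge j}\|_1\ \le\ \|\Delta_s\|_M^2+\delta^2M_j\ \le\ 6M_j.\tag{12}$$

*Proof:* The hypothesis gives $r^s\in\beta Q\subseteq Q_t$. By Lemma 2, $\|\Delta_t\|_\infty\le2+o(1)$. Since $\Delta_s^{<j}=0$, we get $\|\Delta_s\|_M^2\le5M_j$, which proves the second inequality.

We next show that, for every $q\in Q$ and $\Delta=q-r^s$,

$$\langle\mathbf 1-2\sigma_j\sigma,\Delta\rangle\ge\tfrac13\|\Delta^{\ge j}\|_1-\tfrac73\|\Delta^{<j}\|_1-2(1-\beta).\tag{13}$$

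Put $g=\sigma_j(H_j-h(q))$ and $R=\sum_{i>j}q_i$. Since $0\le h(q)\le1$, we have $g\ge|g|-2(1-\beta)$. The left side of (13) equals

$$g+2\sum_{i-j\text{ odd}}\Delta_i.$$

Because $q_i+q_{i+1}\le3q_i$, it is at least

$$|g|+\tfrac23R-2\|\Delta^{<j}\|_1-2(1-\beta).$$

Also $|\Delta_j|\le|g|+R+\|\Delta^{<j}\|_1$, so $\|\Delta^{\ge j}\|_1\le|g|+2R+\|\Delta^{<j}\|_1$. This proves (13). By Lemma 2, (13) holds at $q=q_l$ with an additional error $o(1)$.

We now prove (12) by induction on $t$. At each earlier time $l$, the induction hypothesis and Cauchy–Schwarz give

$$\|\Delta_l^{<j}\|_1\le\Big(6M_j\sum_{i<j}M_i^{-1}\Big)^{1/2}\le3/\sqrt K.$$

At a regular time, the first term of (11) is $-2\mu$ times the left side of (13). At an irregular time, it is larger by at most $16\mu|h(q_l)-H_j|\le17\mu$.

Sum (11), and apply (9), (13), and Lemma 3. The left side of (12) exceeds $\|\Delta_s\|_M^2$ by at most

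$$\mu\tau_j\Big(\frac{14}{\sqrt K}+4(1-\beta)+3\cdot10^6\lambda\Big)+o(M_j).$$

Since $\mu\tau_j\le1001M_j$, this is less than $\delta^2M_j$. ∎

We include (9) for every deterministic starting time $s$. Lemma 4 can therefore be used at a time chosen after observing the trajectory.

*Lemma 5:* For $t_{J-1}\le t\le T$ and $i<J$, we have $q_{t,i}\ge0.9$.

*Proof:* We prove the following statements by induction on $j$:

$$|h_j(q_{t_j})-H_j|\le4\delta,\qquad |q_{t_j,j}-\beta|\le8\delta,\tag{14}$$

$$|q_{t,i}-q_{t_{j-1},i}|\le3K^{-(j-i)/2}\qquad(i<j,\ \ t_{j-1}\le t\le t_j).\tag{15}$$

The first part of (14) is trivial for $j=0$. Note that $3\sum_{l\ge1}K^{-l/2}\le\delta$. As long as (14) and (15) hold, each coordinate therefore stays within $9\delta$ of $\beta$ after its own stage. In particular, it stays in $[0.9,1.1]$.

Assume the statements for the stages before $j$, and take $s=t_{j-1}$. Since $\sigma_j(H_j-H_{j-1})=\beta$, we have $|r^s_j-\beta|\le4\delta$. Lemma 4 applies, and its bound $\|\Delta_t\|_M^2\le6M_j$ gives (15).

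Lemma 4 also bounds the sum of $\|\Delta_l^{\ge j}\|_1$ over the stage by $9M_j/\mu\le\delta\tau_j$. Hence there is a time $s'$ in the stage with $\|(q_{s'}-r^s)^{\ge j}\|_1\le\delta$.

By (15), $|r_j^{s'}-r_j^s|\le\delta$. Thus Lemma 4 applies at $s'$, and $\|q_{s'}-r^{s'}\|_M^2\le4\delta^2M_j$. It follows that

$$\|q_{t_j}-r^{s'}\|_M^2\le5\delta^2M_j.$$

Consequently, $|q_{t_j,j}-r_j^{s'}|\le3\delta$ and $\|(q_{t_j}-r^{s'})^{<j}\|_1\le\delta$. Since $h_j(r^{s'})=H_j$ and $|r_j^{s'}-\beta|\le5\delta$, we obtain (14). ∎

It remains to convert this into a bound on the objective. For a vector $x$, write

$$\xi=4\sqrt\lambda\,\langle x,e_X\rangle,\qquad \eta=\sqrt{2\lambda}\,\langle x,e_Y\rangle,\qquad y_j=\langle x,e_j\rangle/\sqrt{M_j}.$$

*Lemma 6:* The minimizer is $w^*=e_X/(4\sqrt\lambda)+e_Y/\sqrt{2\lambda}$, and

$$\psi(x)\ge\frac{|\xi|}{32}+\frac{|\eta|}6+\mu\|y\|_1.\tag{16}$$

*Proof:* Define $\psi$ using the stated point, at which an example has margin $A+B$. The regularizer contributes $\xi/16+\eta/2$ to $\psi(x)$, and the anchors contribute $\frac18(-\xi)_++\frac23(-\eta)_+$. Their sum is at least $|\xi|/16+|\eta|/6$.

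The load contributes at least $\mu\sum_iy_i+2\mu h(y)$. Each of the $J+1$ walls for $q_i\ge0$ and $h(q)\ge0$ contributes

$$p\big(-\xi-\Gamma\langle a,y\rangle\big)_+\ge2\mu\big(-\langle a,y\rangle\big)_+-p|\xi|.$$

Together, the load and these walls contribute at least $\mu\|y\|_1-(J+1)p|\xi|$.

Every other nonzero example has zero loss at the stated point, so its contribution is nonnegative. This proves (16), which also shows that the point is the minimizer. ∎

*Proof of Theorem 1:* Take $\omega=1$, $c\le K^{-2}$, and

$$J=\min\{d-3,\ \lfloor\log_K\rho\rfloor,\ \lfloor\log_K(T/m)\rfloor\}\ge2.$$

The construction has $5J+7$ distinct examples in dimension $J+3\le d$. Since $\tau_J\ge M_J\ge m$, Lemma 5 applies to each of the last $m$ iterates.

Let $\bar w=\sum_t\alpha_tw_t$ be a convex combination of them, and put $x=\bar w-w^*$. For $i<J$,

$$y_i=\sum_t\frac{\alpha_tq_{t,i}}{\lambda t}\ge\frac{0.9}{\lambda T}.$$

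Lemma 6 gives

$$F(\bar w)-F(w^*)\ge\frac{0.9\,\mu\,(J-1)}{\lambda T}.\tag{17}$$

The theorem follows for a sufficiently small absolute constant $c$. ∎

### B. Proofs of the Upper Bounds

In this part the distribution is arbitrary. Optimality of $w^*$ gives $\|\lambda w^*\|\le1$, so $\psi$ is $2$-Lipschitz. Put

$$u_t=\lambda t(w_t-w^*),\qquad \psi_t(u)=\lambda t\,\psi\big(u/(\lambda t)\big).$$

Since $\psi$ is convex and $\psi(0)=0$, the value $\psi_t(u)$ is nonincreasing in $t$. By (3), $u_{t+1}=u_t-g_t$, where

$$g_t=\lambda w^*-z_{t+1}\mathbb 1\{z_{t+1}\text{ is active}\},\qquad\|g_t\|\le2.$$

For $t\ge1$, the vector $\mathbb E_tg_t$ is a subgradient of $\psi_t$ at $u_t$. Thus, for any $r$ determined at time $t$,

$$\mathbb E_t\|u_{t+1}-r\|^2\le\|u_t-r\|^2-2\big(\psi_t(u_t)-\psi_t(r)\big)+4.\tag{18}$$

Taking $r=0$ gives $\mathbb E\|u_t\|^2\le4t$. With $E_t=\mathbb E\psi_t(u_t)$, it follows that

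$$\mathbb EF(w_t)-F(w^*)\le\frac{E_t+2}{\lambda t}.\tag{19}$$

*Lemma 7:* If $\kappa<\infty$, then $d_t=\operatorname{dist}(u_t,\lambda t\mathcal Z)$ satisfies $\mathbb Ed_t^2=O(\kappa^4)$ for all $t\ge1$.

*Proof:* We use an exponential drift argument, as in [17]. Let $r$ be the point of $\lambda t\mathcal Z$ nearest to $u_t$. These sets increase with $t$, so $d_{t+1}\le\|u_t-r-g_t\|$.

If $d_t\ge4\kappa$, then $d_{t+1}\le d_t+\xi_t$, where

$$\xi_t=\frac{\|g_t\|^2-2\langle g_t,u_t-r\rangle}{2d_t}.$$

Here $|\xi_t|\le3$. Since $\psi_t(u_t)\ge d_t/\kappa$, we also have $\mathbb E_t\xi_t\le-1/(2\kappa)$. For $\alpha=1/(18\kappa)$, Hoeffding's lemma gives $\mathbb E_te^{\alpha\xi_t}\le e^{-1/(72\kappa^2)}$.

If $d_t<4\kappa$, then $d_{t+1}\le6\kappa$. Combining the two cases,

$$\mathbb Ee^{\alpha d_{t+1}}\le e^{-1/(72\kappa^2)}\,\mathbb Ee^{\alpha d_t}+2.$$

Since $d_1\le2$, we get $\mathbb Ee^{\alpha d_t}=O(\kappa^2)$. The inequality $d_t^2\le2\alpha^{-2}e^{\alpha d_t}$ finishes the proof. ∎

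*Proof of Theorem 2 and of (4):* We use the suffix comparison of Shamir and Zhang [4]. Let $R_k$ be the mean of $E_{T-k+1},\dots,E_T$, and put $s=T-k+1$.

Sum (18) from $s$ to $T$ with $r=u_s$. Since $\psi_t(u_s)\le\psi_s(u_s)$, we obtain $R_k\le E_s+2$. The identity $kR_k=E_s+(k-1)R_{k-1}$ then gives $R_{k-1}\le R_k+2/(k-1)$. Therefore

$$R_m\le R_k+2+2\log(k/m)\qquad(1\le m\le k\le T).\tag{20}$$

Summing (18) with $r=0$ gives $R_T\le4$. Together with (19), (20), and convexity, this proves (4) and the bound with $1+\log T$.

Now let $k=\lceil\kappa^4\rceil$. If $k>T$, the bound just proved suffices. Otherwise, sum (18) from $s$ to $T$, taking for $r$ the point of $\lambda s\mathcal Z$ nearest to $u_s$. Lemma 7 gives

$$R_k\le\frac{\mathbb Ed_s^2}{2k}+2=O(1).$$

By (20), $E_T=O(1+\log\kappa)$, and (19) gives the stated bound.

For tightness, it suffices by Theorem 1 to show that its training set has $\kappa=O(\sqrt T)$. Write $x=x'+ae_U$ with $x'\perp e_U$. By (16), $\|x'\|=O(\sqrt T)\,\psi(x)$.

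On the $e_U$ axis, only the motors and clocks contribute to $\psi$. Their losses vanish for $|a|\le1/(8\lambda T)$, and the motor loss grows with slope $1/200$ outside this interval. Hence $\mathcal Z$ is this segment, and

$$\operatorname{dist}(x,\mathcal Z)\le\|x'\|+200\,\psi(ae_U)\le401\|x'\|+200\,\psi(x)=O(\sqrt T)\,\psi(x).\qquad∎$$

*Proof of Proposition 1:* Write $\theta=\theta_t$ and $b_t=\zeta_t-w^*$. Then $b_{t+1}=(1-\theta)b_t-\theta g_t/\lambda$, where now $\|g_t\|\le2$ and $\mathbb E_tg_t\in\partial\psi(y_t-w^*)$.

Since $\|\zeta_t\|\le1/\lambda$, we have $\|b_{t+1}-b_t\|\le2\theta/\lambda$ and $\|\hat w_{t+1}-y_t\|\le2\theta^2/\lambda$. Convexity and the Lipschitz bound give

$$\psi(\hat w_{t+1}-w^*)\le(1-\theta)\psi(\hat w_t-w^*)+\theta\langle\mathbb E_tg_t,b_t\rangle+4\theta^2/\lambda,$$

$$\tfrac\lambda2\|\hat w_{t+1}-w^*\|^2\le(1-\theta)\tfrac\lambda2\|\hat w_t-w^*\|^2+\theta\tfrac\lambda2\|b_{t+1}\|^2.$$

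Taking the inner product of the recursion for $b_t$ with $b_{t+1}$ gives

$$(1+\theta)\tfrac\lambda2\|b_{t+1}\|^2\le(1-\theta)\tfrac\lambda2\|b_t\|^2-\theta\langle g_t,b_t\rangle+4\theta^2/\lambda.$$

Add these three inequalities. The quantity $\Phi_t=\mathbb E[F(\hat w_t)-F(w^*)+\frac\lambda2\|b_t\|^2]$ satisfies $\Phi_{t+1}\le(1-\theta)\Phi_t+8\theta^2/\lambda$. Hence

$$(t+1)(t+2)\Phi_{t+1}\le t(t+1)\Phi_t+32/\lambda,$$

and summation proves the claim. ∎

### C. Proofs of the Extensions

By (18) with $r=0$, the process $\|u_t\|^2/t^2+4/t$ is a nonnegative supermartingale. Its maximal inequality gives

$$\Pr\Big(\sup_{t\ge k}\|w_t-w^*\|>a\ \Big|\ z_1,\dots,z_k\Big)\le\frac{\|u_k\|^2/k^2+4/k}{\lambda^2a^2}.\tag{21}$$

The unconditional probability is therefore at most $8/(k\lambda^2a^2)$.

*Proof of Corollary 2:* Use the training set of Theorem 1 with $\varepsilon=1/2$, $m=1$, and $d\ge\log T$. Note that $\|w^*\|=3/(4\sqrt\lambda)$. Let $l=\lceil8/\lambda\rceil$ and $k=16l$.

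Consider the event that the first $7l$ draws are the zero example and are followed by $l$ blocks, each consisting of one $X$-anchor and then eight $Y$-anchors. Its probability is at least $50^{-k}$.

On this event, $X$ and $Y$ first fall to $-7l$ and then rise by $7$ in each block, with every sampled anchor active. Throughout, $X_t\le8$ and $Y_t\le0$. Thus $v_t=0$ for $t\le7l$, and

$$\|v_t\|^2\le\lambda\big((t+8)^2/16+t^2/2\big)\le\lambda t^2\qquad(7l\le t\le k).$$

Moreover, $w_k=w^*$. By (21) with $a=1/(4\sqrt\lambda)$, all later iterates remain in the ball of radius $1/\sqrt\lambda$ with conditional probability at least $1/2$.

The projected and unprojected runs therefore coincide with probability at least $50^{-k}/2$, which does not depend on $T$. Intersecting this event with that of Theorem 1 proves the corollary. ∎

*Proof of Theorem 3:* Take $\varepsilon=1/2$. For $k\ge1$, form a copy of the construction with weight $\omega_k=2^{-k}$, horizon $T_k$, and the largest allowed $J$. The copies share $e_X$, $e_Y$, and the two anchors. All their other coordinates are disjoint, and the zero example receives the remaining probability.

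Choose the horizons successively, increasing and sufficiently large. In particular, require $T_1^{-1/2}\le\lambda$, and require the walls and clocks of copy $k$ to have total probability at most $2^{-k}\min\{10^{-3},p_{k-1}\}$, where $p_0=1$. The motors have total probability $1/50$ and the loads $1/6$. We thus obtain a distribution satisfying (10).

The proof of Lemma 6 can be summed over the copies, because the walls have total probability below $1/32$. Hence $w^*$ is unchanged, and (16) holds for each copy.

Fix $k$. The other copies affect copy $k$ only through $X$ and $Y$, so they enter its analysis only through Lemma 1. Parts 1) and 2) of that lemma use only the anchors and (10). Part 3) also needs the active clocks to have total probability $\tilde O(p_k)$ during the stages of copy $k$.

The clocks of later copies have total probability at most $p_k$. A clock of an earlier copy has margin at least $1+1/T_{k-1}$ at $w^*$, so it is inactive whenever $\|w_t-w^*\|\le1/T_{k-1}$. By (21), if $T_k$ is large enough, this holds for all $t\ge T_k/2$ with probability at least $3/4$.

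Consequently, Lemmas 1–5 hold for copy $k$ with probability at least $1/2$. By (17),

$$\mathbb EF(w_{T_k})-F(w^*)\ge c_k\frac{\log T_k}{T_k},$$

where $c_k>0$ depends only on $k$ and $\lambda$. Since $\chi(T)=o(\log T)$, we may also require $c_k\log T_k\ge k\,\chi(T_k)$. This proves the theorem. ∎
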